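\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{observation}{Observation}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rob}{\mathcal{R}^{\mathrm{ob}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\sign}{sign}

\title{The Minimax Excess Risk of Selective Learning}
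\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax excess risk of selective learning is determined up to universal
constants. For $n$ examples and $m\ge3$ models it is
$\min\{1,(\log\log m+\log\log n)/\log n\}$. Hence the $\log\log n$ term in the
upper bound of Qiao and Valiant cannot be removed, even by a learner that chooses
its window from the data. For two models the rate is $1/\log n$, and only such
adaptive learners attain it. The rate is also found for every binary hypothesis
class, finite or not, with the Littlestone dimension in place of $\log m$. For
$m\ge3$ models it is found for every set of permitted stopping times.
\end{abstract}

\section{Introduction}

The subject of this paper is the selective learning problem of Qiao and Valiant,
\cite{QV19}, which grew out of the density prediction game of Drucker,
\cite{Drucker}. A learner reads an arbitrary sequence of $n$ examples. Once, at a
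moment of its choice, it names a model and a window of future examples. It pays
the amount by which the average loss of that model on the window exceeds that of
the best model for the same window. Although nothing is assumed about the data,
this excess risk can be made to vanish. For $m$ models, \cite{QV19} gives the
bound $O(\sqrt{m/\log n})$, and the hybrid exponential weights algorithm of
\cite{QV21} improves it to
\begin{equation}\label{eq:QV}
O\left(\frac{\log\log m}{\log n}+\frac{\log\log n}{\log n}\right).
\end{equation}
The almost matching lower bound in \cite{QV21} concerns the first term, and uses
instances tuned to a prescribed range of window lengths. This leaves open whether
the second term, which dominates for every fixed class, is needed. Also,
\eqref{eq:QV} says nothing about infinite classes. More recently Liu and Qiao,
\cite{LQ}, have studied the prediction of a mean when only some stopping times are
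permitted.

Here it is shown that both terms of \eqref{eq:QV} are necessary for all learners
as soon as $m\ge3$, and that the second can be removed when $m=2$. The result for
$m\ge3$ extends to every set of stopping times, with an entropy in place of
$\log n$. When all times are permitted, the rate is obtained for each individual
binary class. In particular, the selectively learnable binary classes are exactly
those of finite Littlestone dimension.

Section \ref{sec:form} states the problem. Section \ref{sec:up} extends the upper
bound \eqref{eq:QV}, and Section \ref{sec:two} improves it for two models.
Section \ref{sec:burst} constructs a random process which is hard to learn after
every history and at every window length. Sections \ref{sec:colour} and
\ref{sec:dim} derive from it the two terms of the lower bound. The results are
assembled in Section \ref{sec:main}.

\section{Formalization of the selective learning problem}\label{sec:form}

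Intervals are sets of integers, and $|I|$ is the number of elements of $I$. The
letters $c,C$ denote positive universal constants which may change from line to
line, and $a\asymp b$ means $cb\le a\le Cb$.

\subsection{The game}

A \emph{model} is a loss function $\ell:\mathcal Z\to[0,1]$ on a set $\mathcal Z$
of examples.

\begin{definition}
The learner is given a class $\LL$ of models, a horizon $n$, and a set
$\TT\subseteq\{0,\dots,n-1\}$ of \emph{stopping times}, with $0\in\TT$. A sequence
$z_1,\dots,z_n$ is fixed in advance and revealed in order. At exactly one time
$t\in\TT$, having seen $z_1,\dots,z_t$, the learner \emph{commits} to a length
$1\le w\le n-t$ and a model $\hat\ell\in\LL$. Its \emph{excess} is
\[
\frac1w\sum_{u=t+1}^{t+w}\hat\ell(z_u)
-\inf_{\ell\in\LL}\frac1w\sum_{u=t+1}^{t+w}\ell(z_u).
\]
Call $\Risk(\LL,\TT)$ the infimum, over randomized learners, of the supremum, over
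sequences, of the expected excess. A learner is \emph{oblivious} if it draws
$(t,w)$ before seeing any data. Call $\Rob(\LL,\TT)\ge\Risk(\LL,\TT)$ the same
quantity for oblivious learners. \emph{Full selectivity} means
$\TT=\{0,\dots,n-1\}$.
\end{definition}

The condition $0\in\TT$ loses nothing. Examples before the first stopping time can
be ignored by the learner, and held constant by the adversary.

\subsection{Binary classes}

A \emph{binary class} is a set $H$ of functions $h:\mathcal X\to\{\pm1\}$, with
examples $(x,y)\in\mathcal X\times\{\pm1\}$ and losses $(1-yh(x))/2$. Its VC
dimension is denoted $\VC(H)$. A \emph{shattered tree} of depth $d$ assigns a
point $x_\sigma$ to each sign string $\sigma$ of length less than $d$, so that for
every $y\in\{\pm1\}^d$ some $h\in H$ has $h(x_{y_1\dots y_{k-1}})=y_k$ for
$1\le k\le d$. The Littlestone dimension $\Ldim(H)$, \cite{Littlestone}, is the
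supremum of such depths.

\subsection{Entropy of the stopping times}

As in \cite{LQ}, the stopping times $t_1<\dots<t_k$, with $t_{k+1}=n$, cut $(0,n]$
into \emph{blocks} $(t_i,t_{i+1}]$ of lengths $l_i$. For positive numbers with sum
$S$, write $\Ent(l_i,\dots,l_j)=\sum_{a=i}^j(l_a/S)\ln(S/l_a)$.

\begin{definition}
For $1\le d\le\infty$ put
\[
\Lambda=3+\max_{i\le j}\Ent(l_i,\dots,l_j),\qquad
\varphi(d,\Lambda)=\min\left\{1,\frac{\ln d+\ln\Lambda}{\Lambda}\right\}.
\]
\end{definition}

\begin{observation}
Under full selectivity $\Lambda=3+\ln n$. Multiplying all block lengths by the
same number does not change $\Lambda$. The bounds of \cite{LQ} use a parameter
whose logarithm is the corresponding maximum of the min-entropy.
\end{observation}

\subsection{The Main Problem}

\begin{problem}[Main Problem]\label{prob:main}
Find, up to universal constants, the largest value of $\Risk(\LL,\TT)$ over
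classes of $m$ models. Under full selectivity, find $\Risk(H,\TT)$ for each binary
class $H$, and decide when oblivious learners attain it.
\end{problem}

Theorem \ref{theo:main} answers these questions, except for two models with
restricted stopping times.

\section{Upper bound}\label{sec:up}

The following lemma is the hybrid scheme of \cite{QV21}, run with a general online
learner on a weight-balanced tree, see \cite{Mehlhorn}. A similar tree is used for
a lower bound in \cite{LQ}.

\begin{lemma}\label{lem:hybrid}
Let $\Delta\in\mathbb N$ and $T=2^\Delta$. Suppose that a randomized online
algorithm names a member of $\LL$ before each example, and that on every fixed
sequence of at most $T$ examples its expected total loss exceeds that of any fixed
model by at most $\rho T$. Then $\Rob(\LL,\TT)\le10\Delta/\Lambda+\rho$.
\end{lemma}

\begin{proof}
Build a tree of intervals. The root is a union of consecutive blocks attaining the
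maximum in $\Lambda$. Call $S$ its length. From each node remove a \emph{median
block}, so that the parts to its left and right each have at most half the length
of the node. The non-empty parts are the children. Every node is a permitted
window. Call $\Omega$ the total length of all nodes. By Appendix Lemma
\ref{lem:tree}, $\Omega\ge S\Lambda/5$. The learner draws a node $I$ with
probability $|I|/\Omega$, and commits to it with a model $\ell_I$ defined as
follows.

At depths less than $\Delta$, take $\ell_I$ arbitrary. These nodes have total
length at most $\Delta S$. Next fix a node $J$, and let $I_1,\dots,I_k$ be its
descendants exactly $\Delta$ generations below, from left to right. Then $k\le T$
and $|I_i|\le|J|/T$. Start a copy of the online algorithm, and let $\ell_{I_i}$ be
its current model when $I_i$ begins. When $I_i$ ends, with probability
$T|I_i|/|J|$ feed it one uniformly drawn example of $I_i$. Both draws are
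independent of $\ell_{I_i}$. Write $\opt(I)=\inf_\ell\sum_{u\in I}\ell(z_u)$.
Taking expectations in the online guarantee and multiplying by $|J|/T$,
\begin{equation}\label{eq:online}
\sum_i\E\sum_{u\in I_i}\ell_{I_i}(z_u)\le\opt\Bigl(\bigcup_iI_i\Bigr)+\rho|J|.
\end{equation}

Let $\Pi_a$ be the partition of the root into the nodes of depth $a$ and the
median blocks removed at smaller depths. Put
$\Phi_a=\sum_{I\in\Pi_a}\opt(I)\in[0,S]$. Since $\opt$ is superadditive on
disjoint sets, for $J$ of depth $a$ we have
\[
\opt\Bigl(\bigcup_iI_i\Bigr)-\sum_i\opt(I_i)
\le\opt(J)-\sum_{I\in\Pi_{a+\Delta},\ I\subseteq J}\opt(I).
\]
The right sides add up to $\Phi_a-\Phi_{a+\Delta}$ at depth $a$, and so to at most
$\Delta S$ over all depths. With \eqref{eq:online}, the expected excess is at most
$(2\Delta S+\rho\Omega)/\Omega$.
\end{proof}

\begin{theorem}\label{theo:up}
Let $d=\max\{1,\ln m\}$ if $\LL$ has $m$ models, or let $d=\Ldim(\LL)\ge1$ if
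$\LL$ is a binary class. Then $\Rob(\LL,\TT)\le C\varphi(d,\Lambda)$.
\end{theorem}

\begin{proof}
The excess is at most $1$, so assume $d<\infty$. For $m$ models, exponential
weights has expected regret at most $\sqrt{(T/2)\ln m}$, \cite{CL} Theorem 2.2.
For a binary class of Littlestone dimension $d$ and $T\ge10d$, Hanneke, Livni and
Moran, \cite{HLM}, give a randomized online algorithm which uses only members of
the class and has expected regret $O(\sqrt{dT\ln T})$ on $T$ examples. The bound
holds for shorter sequences too, as is seen by appending examples labelled by the
comparator. Take $\Delta=\lceil4\log_2(d\Lambda)\rceil$. In both cases
$\rho\le C\sqrt d\,T^{-1/4}\le C/\Lambda$, and Lemma \ref{lem:hybrid} applies.
\end{proof}

\section{Adaptive learner for two models}\label{sec:two}

For two models let $y_u\in[-1,1]$ be the difference of their losses at time $u$,
and $\bar y_I$ its mean on $I$. Choosing a model amounts to choosing a sign
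$\sigma$, and the excess on the window $I$ is $\max\{0,-\sigma\bar y_I\}$. The
learner will wait for a stretch on which one model leads by a margin comparable to
the fluctuations at finer scales. There it applies the dyadic variance
decomposition of \cite{Drucker}.

\begin{lemma}\label{lem:abstain}
Let $K$ be a large enough integer and $g=\lceil\log_2K\rceil$. For every finitely
supported law of $(y_1,\dots,y_{2^K})$ there is a randomized learner, allowed to
abstain, which commits with probability at least $2^{-4g^2}$, and whose expected
excess given that it commits is at most $48/K$.
\end{lemma}

\begin{proof}
A dyadic interval of \emph{level} $k$ has length $2^k$. Call $\mu_I$ the
conditional mean of $\bar y_I$ given the data before $I$. Put $k_0=0$ and, for
$1\le i\le g$,
\[
D_i=48+\lceil2^{-i-1}K\rceil,\qquad k_i=k_{i-1}+2g+D_i.
\]
For large $K$, $k_g\le K/2+g(2g+49)\le K-2g$. For $0\le i\le g$ let
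$q_i=\PP(|\mu_J|>2^{-i})$, with $J$ a uniform dyadic interval of level $k_i$, and
let $\tau_i=4^{-g(g-i+1)}$. Note that $q_0=0$.

1) \emph{Suppose $q_g\le\tau_g=4^{-g}$.} At level $k_g$ we have
$\E\mu_J^2\le2\cdot4^{-g}$. By Appendix Lemma \ref{lem:mart}, the mean of the
whole sequence has second moment at most $6\cdot4^{-g}$. Committing to the whole
sequence, with either sign, gives expected excess at most $\sqrt6/K$.

2) \emph{Otherwise}, take the least $i$ with $q_i>\tau_i$. Then $i\ge1$ and
$q_{i-1}\le4^{-g}q_i$. Put $\beta=2^{-i}$ and $D=D_i$. Draw $J$ uniformly at level
$k_i$, and let $G=\{|\mu_J|>\beta\}$. Draw $J=I_0\supset I_1\supset\dots\supset
I_D$, each a uniform half of the one before. Call $Y_j=\bar y_{I_j}$, and write
the means of the left and right halves of $I_j$ as $Y_j+\xi_j$ and $Y_j-\xi_j$.

A uniform dyadic subinterval $I'$ of $I_D$ of level $k_{i-1}$ is uniform at that
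level. Hence $\E[\mu_{I'}^2\mid G]\le4\beta^2+q_{i-1}/q_i\le5\beta^2$. Since $I_D$
contains $4^g$ such subintervals, Lemma \ref{lem:mart} gives
$\E[Y_D^2\mid G]\le12\beta^2$. Given the data and $J$, the sequence $Y_j$ is a
martingale with increments $\pm\xi_j$. So for $j$ uniform in $\{0,\dots,D-1\}$,
\begin{equation}\label{eq:energy}
\E[\xi_j^2\mid G]\le12\beta^2/D\le\beta^2/4.
\end{equation}

The learner draws $J$, $j$ and $I_j$ in advance, and abstains unless $G$ holds. On
$G$ it observes the left half of $I_j$. With probability $|Y_j+\xi_j|$ it commits
to the right half, with $\sigma=\sign(Y_j+\xi_j)$. The product of this probability
and the excess is $\max\{0,\xi_j^2-Y_j^2\}\le\xi_j^2$. Also
$\E[\sign(\mu_J)Y_j\mid G]=\E[\,|\mu_J|\mid G]\ge\beta$, so by \eqref{eq:energy}
the probability of committing given $G$ is at least $\beta/2$. The expected excess
given commitment is therefore at most $24\beta/D\le48/K$. The probability of
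committing is at least $\tau_1 2^{-g-1}\ge2^{-4g^2}$.
\end{proof}

\begin{theorem}\label{theo:two}
Under full selectivity, $\Risk(\LL,\TT)\le C/\Lambda$ whenever $|\LL|=2$.
\end{theorem}

\begin{proof}
We may assume $n$ large. Rounding each $y_u$ to a multiple of $1/n$ changes any
excess by at most $1/n$, and makes the game finite. By the von Neumann minimax
theorem it suffices to give a learner for each known law of the sequence. Take
$K=\lfloor\log_4n\rfloor$ and $2^K$ consecutive segments of length $2^K$. On each
segment but the last, until commitment, apply Lemma \ref{lem:abstain} to the
conditional law of that segment given the past. If the last segment is reached,
commit arbitrarily. The expected excess is at most
$48/K+(1-2^{-4g^2})^{2^K-1}\le C/K$.
\end{proof}

\section{Random burst setup}\label{sec:burst}

From here on $H$ is a binary class and $\TT$ is arbitrary. As in the lower bound
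for mean prediction in \cite{QV19}, adaptive learners are handled by a bound which
holds conditionally on every history.

\subsection{Reduction to a conditional bound}

A \emph{charge} is a finitely supported function $\nu:\mathcal X\to\mathbb R$ with
$\sum_x|\nu(x)|\le1$. Write $\langle\nu,h\rangle=\sum_x\nu(x)h(x)$. Each charge
defines a random example with $\E[yh(x)]=\langle\nu,h\rangle$ for all $h$: take
$(x,\sign\nu(x))$ with probability $|\nu(x)|$, and with the remaining probability
take a fixed point with a fair label.

Divide each time step into $Q$ smaller steps. The horizon becomes $N=Qn$, and the
stopping times become $Q\TT$. Let $\nu_1,\dots,\nu_N$ be random charges, each with
finitely many values, adapted to a filtration $(\F_u)$. For $t\in Q\TT$, for $w$ a
positive multiple of $Q$ with $t+w\le N$, and for $h\in H$, put
\begin{equation}\label{eq:X}
W=(t,t+w],\qquad X=\max_{h'\in H}\sum_{u\in W}\langle\nu_u,h'-h\rangle\ \ge0.
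\end{equation}

\begin{lemma}\label{lem:reduce}
If $\E[X\mid\F_t]\ge\alpha w$ for all such $t,w,h$, then
$\Risk(H,\TT)\ge\alpha/2$. If for each $t,w$ the inequality holds for all $h$ on
an event in $\F_t$ of probability at least $1/2$, then $\Rob(H,\TT)\ge\alpha/4$.
\end{lemma}

\begin{proof}
Given $\F_N$, draw the $n$ examples independently, the $i$-th from the average of
the charges $\nu_u$ with $Q(i-1)<u\le Qi$. The excess of $h$ on the examples
$t/Q<i\le(t+w)/Q$ is $\frac Q{2w}\max_{h'}\sum_iy_i(h'(x_i)-h(x_i))$. By Jensen's
inequality its mean given $\F_N$ is at least $X/(2w)$. Given $\F_t$, the coins of
the learner and the first $t/Q$ examples are independent of the later charges and
examples. Summing over the possible commitments gives both bounds for the random
sequence, and hence for some fixed sequence.
\end{proof}

\subsection{Definition of the process}

The process is made of overlapping random intervals with heavy-tailed lengths, of
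the kind used in the random cutouts of Mandelbrot, \cite{Mandelbrot}. Here later
intervals hide earlier ones, and each interval draws a new mark whenever its age
doubles.

Let $Q$ be a multiple of $400$, and put
\[
\eta=10^{-4},\qquad p=\frac{\eta}{\Lambda+\ln Q}.
\]
For $1\le u\le N$, let $\delta(u)=u-\max\{t\in Q\TT:t<u\}$.

\begin{definition}
Let $L_1,\dots,L_N$ be independent non-negative integer \emph{lengths}, with
$\PP(L_s\ge a)=p/a$ for $a=1,2,\dots$
\begin{enumerate}
\item The \emph{burst} $s$ has \emph{age} $u-s+1$ at time $u$. It is \emph{alive}
at $u$ if this age is in $[1,L_s]$. It \emph{covers} $u$ if moreover its age is at
least $\delta(u)/Q$.
\item For $j\ge0$, the \emph{piece} $(s,j)$ consists of the times $u\le N$ at which
$s$ is alive with age in $[2^j,2^{j+1})$. Its \emph{index} is $j$, and it
\emph{begins} at $s+2^j-1$. Empty pieces are disregarded.
\item The \emph{ground} burst $s=0$ has infinite age, is always alive, covers all
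times, and is a single piece with charge zero.
\item The \emph{visible} burst at $u$ is the largest $s$ which covers $u$. Its
piece containing $u$ is the visible piece, and $\nu_u$ is the charge of that piece.
\end{enumerate}
The pairs $(s,j)$ carry independent identically distributed \emph{marks},
independent of the lengths. The sigma-algebra $\F_t$ is generated by
$\min\{L_s,t-s+1\}$ for $s\le t$, and by the marks with $s+2^j-1\le t$.
\end{definition}

Marks and charges are specified in Sections \ref{sec:colour} and \ref{sec:dim}.

Fix $t$ and $W$ as in \eqref{eq:X}, and put $r=w/100$. A burst $s>t$ is
\emph{late}. A piece is \emph{new} if it begins after $t$, and \emph{old}
otherwise. The following facts are immediate.

\begin{observation}\label{obs:basic}
Given $\F_t$, the lengths are independent, and the late lengths keep their law. A
burst alive at $t$ with age $a$ is alive at $t+k$ with conditional probability
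$a/(a+k)$. The marks of new pieces are independent of $\F_t$ and of all lengths
together. For $u\in W$ we have $\delta(u)\le u-t\le w$. Hence a burst alive at $u$
covers $u$ if it is not late, or if its age is at least $w/Q$.
\end{observation}

\begin{lemma}\label{lem:cover}
Let $\kappa(u)$ be the expected number of late bursts which cover $u$. Then
$\sum_{u\in W}\kappa(u)\le\eta w$. In particular, with probability at least $0.99$
the late bursts cover at most $r$ times of $W$.
\end{lemma}

\begin{proof}
We have
\[
\kappa(u)\le p\sum_{a=\lceil\delta(u)/Q\rceil}^{w}\frac1a
\le p\Bigl(1+\ln Q+\ln\frac w{\delta(u)}\Bigr).
\]
By Appendix Lemma \ref{lem:window}, the sum over $W$ is at most
$pw(\Lambda+\ln Q)=\eta w$. The last claim is Markov's inequality.
\end{proof}

\subsection{The two alternatives}

A burst is \emph{young} if it is alive at $t$ with age at most $r$. Call $\theta$
the sum of the ages of the young bursts at $t$. Call $s^*$ the largest $s\le t$
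which is alive at $t$ and not young, possibly the ground. Both are
$\F_t$-measurable. The next lemma says that the young bursts either have a fair
chance of filling the window with new pieces, or have a fair chance of leaving
almost all of it to $s^*$ and the late bursts.

\begin{lemma}\label{lem:alt}
Let $0<\eps\le1/100$. Define two events, determined by the lengths:
\begin{itemize}
\item[$A$:] some eight or fewer new pieces are together visible at $0.97w$ or more
times of $W$;
\item[$B$:] $s^*$ is alive at $t+w$, and no young burst is alive at
$t+\lceil\eps w\rceil$.
\end{itemize}
Then:
\begin{enumerate}
\item $\PP(A\mid\F_t)\ge p/200$.
\item If $\theta\ge\eps w$, then $\PP(A\mid\F_t)\ge\eps/16$.
\item If $\theta<\eps w$, then $\PP(B\mid\F_t)\ge1/300$.
\item On $B$, the visible burst at each time of $W$ is $s^*$, young, or late.
Young bursts are visible at fewer than $\eps w$ times of $W$, and at most eight
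pieces of $s^*$ meet $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
A range of ages whose endpoints have ratio at most $101$ meets at most eight
dyadic ranges. This gives all the counts of pieces below.

1) For $s\in(t,t+r]$, consider the event that $L_s\ge w$ and the other late bursts
cover at most $r$ times of $W$. It has probability at least $0.99p/w$. On it, $s$
covers all of $(t+2r,t+w]$, with ages in $(r,w]$, and is visible at $w-3r$ or more
of these times. So these $r$ events are disjoint, and each implies $A$.

2) Take the young bursts by increasing age until the sum of their ages $a_s$ first
reaches $\eps w$. Call $Y$ the set obtained, so that
$\eps w\le\sum_{s\in Y}a_s\le2r$. For $s\in Y$, consider the event that $s$ is
alive at $t+w$, no other member of $Y$ is alive at $t+r$, and the late bursts
cover at most $r$ times of $W$. These events are disjoint. Since
$r/(a+r)\ge e^{-a/r}$, their total conditional probability is at least
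\[
\sum_{s\in Y}\frac{a_s}{2w}\,e^{-2}\cdot0.99\ge\frac\eps{16}.
\]
On the event for $s$, that burst is visible at $w-2r$ or more times of
$(t+r,t+w]$. There its age lies in $(r,101r]$ and exceeds $2a_s$. The pieces
involved are therefore new, and $A$ holds.

3) The burst $s^*$ is alive at $t+w$ with probability at least $r/(r+w)=1/101$.
Independently, the second condition in $B$ has probability at least
$\exp(-\theta/\lceil\eps w\rceil)\ge1/e$.

4) On $B$, the burst $s^*$ covers $W$ and hides all earlier bursts. Every burst in
$(s^*,t]$ which is alive at $t$ is young, and is dead from $t+\lceil\eps w\rceil$
on. Finally, the age of $s^*$ at $t$ exceeds $w/100$.
\end{proof}

\section{Lower bound from ties}\label{sec:colour}

Under the burst $s^*$ two hypotheses will be tied. Late bursts of about
$\ln\Lambda$ different scales break the tie, and each scale costs the learner
about $1/\Lambda$.

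\begin{lemma}\label{lem:palette}
If $|H|\ge2$, there is a set of at most four charges, called colours, with sum
zero, such that:
\begin{enumerate}
\item For each colour $\gamma$, the function $\langle\gamma,\cdot\rangle$ takes
exactly two values on $H$, and they differ by $1$. Call $h$ \emph{good} for
$\gamma$ if it attains the larger value, and \emph{bad} otherwise.
\item Each $h$ is bad for some colour.
\end{enumerate}
If $|H|\ge3$, the colours can be chosen so that also:
\begin{enumerate}
\item[3.] If $h$ is good for $\gamma$, there are $h'\in H$ and a colour $\gamma'$
such that $h'$ is good for both $\gamma$ and $\gamma'$, while $h$ is bad for
$\gamma'$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $|H|=2$, take the charges $\pm\frac12$ at a point where the two hypotheses
differ. If $|H|\ge3$, take three hypotheses, a point $x_1$ separating one from the
other two, and a point $x_2$ separating those two. Then $H$ has three or four sign
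patterns on $(x_1,x_2)$. With four patterns, use the colours $(\pm\frac12,0)$ and
$(0,\pm\frac12)$. With three, we may assume after changing the signs of labels
that $(-,-)$ is missing. Use $(\frac12,0)$, $(0,\frac12)$ and
$(-\frac12,-\frac12)$. Each of these has exactly one bad pattern, and each pattern
is bad for exactly one of them. The three properties follow in both cases.
\end{proof}

\begin{theorem}\label{theo:ties}
For every $\TT$, $\Risk(H,\TT)\ge c/\Lambda$ if $|H|\ge2$, and
$\Risk(H,\TT)\ge c\ln\Lambda/\Lambda$ if $|H|\ge3$. Under full selectivity,
$\Rob(H,\TT)\ge c\ln\Lambda/\Lambda$ if $|H|\ge2$.
\end{theorem}

\begin{proof}
Take $Q=400\lceil\Lambda\rceil$ and $\eps=\sqrt p$. Then $\ln Q\le3\Lambda$, so
that
\begin{equation}\label{eq:par}
\frac\eta{4\Lambda}\le p\le\frac\eta\Lambda,\qquad
\eps\le\frac1{100\sqrt\Lambda},\qquad4\eps\ge\frac1Q.
\end{equation}
Let the marks be uniform colours, and let the charge of a piece be its colour. Fix
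$t,w,h$. Every term $\langle\nu_u,h'-h\rangle$ lies in $\{-1,0,1\}$.

On $A$, with probability at least $4^{-8}$ all the pieces witnessing $A$ receive
one given colour for which $h$ is bad. In that case $X\ge0.94w$. Thus
\begin{equation}\label{eq:A}
\E[X\mid\F_t]\ge cw\,\PP(A\mid\F_t).
\end{equation}
Item 1 of Lemma \ref{lem:alt} and Lemma \ref{lem:reduce} now give the first claim.

For the second claim, let $|H|\ge3$. We show that
\begin{equation}\label{eq:goal}
\E[X\mid\F_t]\ge cw\ln\Lambda/\Lambda.
\end{equation}
If $\theta\ge\eps w$, this follows from \eqref{eq:A} and item 2 of Lemma
\ref{lem:alt}, because $\eps\ge c/\sqrt\Lambda$. So let $\theta<\eps w$.

If $s^*\ne0$, call $\gamma$ the colour of its piece at time $t$. Let $B'$ be the
event that $B$ holds and all pieces of $s^*$ meeting $W$ have colour $\gamma$. If
$s^*=0$, let $B'=B$. Then $\PP(B'\mid\F_t)\ge4^{-8}/300$. Given $\F_t$, the event
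$B'$ is independent of the lengths and colours of the late bursts.

Suppose $s^*\ne0$ and $h$ is bad for $\gamma$. If $B'$ holds and the late bursts
cover at most $r$ times of $W$, then $X\ge w-4r$. This gives \eqref{eq:goal}.

In the remaining cases choose $h'$ and $\gamma'$ by item 3 of Lemma
\ref{lem:palette}, or by its items 1 and 2 if $s^*=0$, so that
$\langle\gamma',h'-h\rangle=1$. Put $U=\sum_{u\in W}\langle\nu_u,h'-h\rangle\le X$.
On $B'$, the burst $s^*$ contributes zero to $U$, and the young bursts contribute
at least $-\eps w$.

Let $\mathcal J=\{j:4\eps w\le2^j\le w/4\}$. By \eqref{eq:par} and $w\ge Q$, its
elements are non-negative, and
$|\mathcal J|\ge\log_2\frac1{32\eps}\ge\frac12\log_2\Lambda$. For
$j\in\mathcal J$ and $s\in(t,t+w/2]$, let $E_{s,j}$ be the event that
\begin{itemize}
\item[(i)] $2^{j+1}\le L_s<2^{j+2}$;
\item[(ii)] no other burst $s'\in W$ has $L_{s'}\ge4\eps w$;
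\item[(iii)] the other late bursts cover at most half of the interval
$I_{s,j}=[s+2^j-1,\,s+2^{j+1}-2]\subseteq W$.
\end{itemize}
These events are disjoint. Condition (i) has probability $p2^{-j-2}$ and is
independent of the other two. Condition (ii) fails with probability at most
$p/(4\eps)=\eps/4$. Condition (iii) fails with probability at most
$2^{1-j}\sum_{u\in I_{s,j}}\kappa(u)$. For fixed $j$, each $u$ lies in at most
$2^j$ of the intervals $I_{s,j}$. So by Lemma \ref{lem:cover},
\[
\sum_s\PP(E_{s,j})\ge p2^{-j-2}\Bigl(\frac w2\Bigl(1-\frac\eps4\Bigr)-2\eta w\Bigr)
\ge p\,2^{-j-4}w.
\]

On $E_{s,j}$ the burst $s$ covers $I_{s,j}$, since $2^j\ge w/Q$. Hence the piece
$(s,j)$ is visible at $2^{j-1}$ or more times. It has colour $\gamma'$ with
probability at least $1/4$. The colours of the other pieces of late bursts are
independent with mean zero. Therefore, given $\F_t$, $B'$, $E_{s,j}$ and this
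colour, the mean of $U$ is at least $2^{j-1}-\eps w\ge2^{j-2}$. As $X\ge0$
everywhere,
\[
\E[X\mid\F_t]\ge\frac{\PP(B'\mid\F_t)}4\sum_{j\in\mathcal J}p\,2^{-j-4}w\,2^{j-2}
\ge cpw|\mathcal J|.
\]
This proves \eqref{eq:goal}, and Lemma \ref{lem:reduce} gives the second claim.

Under full selectivity, the probability that some burst $s\ge1$ is alive at a
given time $t$ is at most $p(1+\ln N)\le\eta$. Outside this event $\theta=0$ and
$s^*=0$. In that case the proof of \eqref{eq:goal} did not use item 3 of Lemma
\ref{lem:palette}. The second part of Lemma \ref{lem:reduce} gives the last claim.
\end{proof}

\section{Lower bound from the dimension}\label{sec:dim}

Each piece will now carry one example with a fair label. Sending fair labels down
a shattered tree is the standard lower bound in online learning,
\cite{Littlestone,BPS}. The difficulty here is that a tree of limited depth has to
serve all positions and all scales at once. The pieces are therefore linked into
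short runs, each of which continues the path of the piece on which it lies.

Define
\begin{equation}\label{eq:D}
D(H)=\max\Bigl\{\VC(H),\ \frac{\Ldim(H)}{\log_2(2n)}\Bigr\}.
\end{equation}

\begin{theorem}\label{theo:dim}
If $\Delta\ge20$ is an integer and $D(H)\ge16^\Delta$, then
$\Risk(H,\TT)\ge c\min\{1,\Delta/\Lambda\}$ for every $\TT$.
\end{theorem}

Throughout this section $M=8^\Delta$ and $Q=400\cdot4^\Delta$. Then
$\Delta\le\ln Q\le2\Delta$, so that
\begin{equation}\label{eq:pD}
c\min\{1,\Delta/\Lambda\}\le p\Delta\le\eta.
\end{equation}

\subsection{Definition of the charges}

Let $P=(s,j)$ be a piece other than the ground, beginning at time $u$. Its
\emph{band} is $\lfloor j/\Delta\rfloor$. Among the bursts which cover $u$ with
age at least $2^{j+1}$, take the largest. The piece of that burst containing $u$
is the \emph{parent} of $P$. The parent is the ground or has index greater than
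$j$.

The pieces with a given parent and a given band form a \emph{family}. Order each
family by beginning times, breaking ties by $s$, and cut it into consecutive
\emph{runs} of $M$ pieces, the last possibly shorter. The \emph{predecessor} of a
piece is the previous member of its run, or its parent if there is none. The
ground has \emph{depth} zero, and any other piece has depth one more than its
predecessor. The depth of a piece exceeds that of its parent by at most $M$, and
there are at most $1+\log_2N$ indices. So all depths are at most
\[
M(1+\log_2N)\le8^\Delta(10+2\Delta+\log_2n)\le16^\Delta\log_2(2n).
\]

The mark of $P$ is a fair sign $y_P$. Its charge has the value $y_P$ at a point
$x_P$, and is zero elsewhere. By \eqref{eq:D}, one of the following choices of
$x_P$ is available.
\begin{itemize}
\item[(a)] If $\VC(H)\ge16^\Delta$, number $M+1$ shattered points from $0$ to $M$.
Let $x_P$ be the point whose number is the depth of $P$ modulo $M+1$.
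\item[(b)] Otherwise, fix a shattered tree of depth at least
$16^\Delta\log_2(2n)$. Let $x_P=x_\sigma$, where $\sigma$ lists the signs of the
iterated predecessors of $P$ by increasing depth, omitting the ground.
\end{itemize}
The links of a piece are determined by the lengths as known at its beginning time,
and its predecessors begin no later than it does. Hence $(\nu_u)$ is adapted.

Fix $t,w,h$. Call $\vis(P)$ the number of times of $W$ at which $P$ is visible,
and $\mathcal G$ the sigma-algebra generated by $\F_t$ and all the lengths.

\begin{lemma}\label{lem:run}
For every run, with parent $P_0$,
\[
\E[X\mid\mathcal G]\ge\sum_{P\text{ new, in the run}}\vis(P)
-2\sum_{P\text{ old},\ P\ne P_0}\vis(P).
\]
\end{lemma}

\begin{proof}
In case (a), let $\mathcal K$ consist of the run and $P_0$. Their depths are
consecutive, so their points are distinct. In case (b), let $\mathcal K$ consist
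of the last piece of the run and all its iterated predecessors. In both cases omit
the ground. There is $h'\in H$, depending only on the lengths and on the signs in
$\mathcal K$, with $h'(x_P)=y_P$ for all $P\in\mathcal K$.

A piece $P$ contributes $\vis(P)\,y_P(h'(x_P)-h(x_P))$ to
$\sum_{u\in W}\langle\nu_u,h'-h\rangle$, and the ground contributes zero. Condition
on $\mathcal G$. If $P$ is new, $y_P$ is fair and independent of $x_P$. If
moreover $P\notin\mathcal K$, it is independent of the pair $(x_P,h')$. So a new
piece contributes $\vis(P)$ in the mean if it is in $\mathcal K$, and zero
otherwise. An old piece contributes at least zero if it is in $\mathcal K$, and at
least $-2\vis(P)$ otherwise.
\end{proof}

\subsection{Proof of Theorem \ref{theo:dim}}

Take $\eps=p\Delta/16000\le1/400$. By \eqref{eq:pD} and Lemma \ref{lem:reduce}, it
suffices to show that $\E[X\mid\F_t]\ge c\eps w$.

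On $A$, some new piece has $\vis(P)\ge0.12w$, while the old pieces have at most
$0.03w$ in total. Lemma \ref{lem:run}, applied to the run of $P$, gives
\begin{equation}\label{eq:A2}
\E[X\mid\F_t]\ge0.06\,w\,\PP(A\mid\F_t).
\end{equation}
By Lemma \ref{lem:alt}, this settles the case $\theta\ge\eps w$. Let now
$\theta<\eps w$, and call $P^*$ the piece of $s^*$ at time $t$. There are two
cases, and $\F_t$ determines which one holds.

1) \emph{$s^*\ne0$, and its ages at $t$ and $t+r$ lie in different dyadic ranges.}
If $B$ holds and the late bursts cover at most $r$ times of $W$, then new pieces
of $s^*$ are visible at $w-2r$ or more times. So $\PP(A\mid\F_t)\ge0.99/300$, and
\eqref{eq:A2} suffices.

2) \emph{Otherwise.} On $B$, the piece $P^*$ contains $(t,t+r]$, and no young
burst is alive after $t+r/4$. Since $w\ge Q$, there is an integer $b\ge0$ with
\[
2^{(b+1)\Delta}\le w/400<2^{(b+2)\Delta}.
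\]
Each of the $\Delta$ indices $j$ of band $b$ satisfies $2^j>w/Q$ and
$2^{j+1}\le r/4$. Call $Z$ the number of triples $(s,j,u)$ such that
\begin{itemize}
\item[(i)] $s\in(t+r/4,t+r/2]$, $j$ is in band $b$, and $L_s\ge2^{j+1}$;
\item[(ii)] $u$ lies in the piece $(s,j)$;
\item[(iii)] no other late burst covers $u$ or the beginning time of $(s,j)$.
\end{itemize}
Such a piece is new, lies in $(t+r/4,t+r]$, and is visible at $u$. In particular
$Z\le w$. On $B$ its parent is $P^*$. Indeed, no burst larger than $s^*$ other
than $s$ covers its beginning time, and $s^*$ has age greater than $r\ge2^{j+1}$.

Fix $j$ and one of the $2^j$ values of $u-s$. Sum over the $w/400$ values of $s$,
using the independence of the lengths and Lemma \ref{lem:cover} for (iii). This
gives
\[
\E Z\ge\sum_j2^j\,\frac p{2^{j+1}}\Bigl(\frac w{400}-2\eta w\Bigr)
\ge\frac{p\Delta w}{1000}.
\]
Call $M'$ the number of pieces of band $b$ belonging to bursts $s\in W$. Then
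$\E M'\le2pw2^{-b\Delta}\le2pQ$, so $\PP(M'>M)\le800p\,2^{-\Delta}$. Since
$\Delta\ge20$,
\[
\E\bigl[Z\,\mathbf 1\{M'\le M\}\bigr]
\ge pw\Bigl(\frac\Delta{1000}-800\cdot2^{-\Delta}\Bigr)
\ge\frac{p\Delta w}{2000}=8\eps w.
\]

Consider the members of the family with parent $P^*$ and band $b$ which begin in
$(t+r/4,t+r]$. They are consecutive in the family. They belong to bursts $s\in W$,
because their initial ages are less than $r/4$. If $M'\le M$, they therefore lie
in at most two runs. On $B$, the old pieces other than $P^*$ are visible at fewer
than $\eps w$ times. By Lemma \ref{lem:run} and $X\ge0$,
\[
\E[X\mid\mathcal G]\ge\tfrac12Z\,\mathbf 1\{M'\le M\}-2\eps w\qquad\text{on }B.
\]
The variables $Z$ and $M'$ depend only on the late lengths, which are independent
of $\F_t$ and $B$ together. Hence
$\E[X\mid\F_t]\ge2\eps w\,\PP(B\mid\F_t)\ge\eps w/150$. \qed

\section{Main Theorem}\label{sec:main}

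The preceding bounds combine into the following answer to Problem \ref{prob:main}.

\begin{theorem}[Main Theorem]\label{theo:main}
The following hold with universal constants.
\begin{enumerate}
\item For every $m\ge3$ and every set $\TT$ of stopping times,
\[
\sup_{|\LL|=m}\Risk(\LL,\TT)\asymp\sup_{|\LL|=m}\Rob(\LL,\TT)
\asymp\min\left\{1,\frac{\ln\ln m+\ln\Lambda}\Lambda\right\}.
\]
\item Under full selectivity, where $\Lambda=3+\ln n$, every binary class with
$|H|\ge3$ has
\[
\Risk(H,\TT)\asymp\Rob(H,\TT)
\asymp\min\left\{1,\frac{\ln\Ldim(H)+\ln\Lambda}\Lambda\right\}.
\]
\item Under full selectivity, every binary class with $|H|=2$ has
\[
\Risk(H,\TT)\asymp\frac1\Lambda,\qquad\Rob(H,\TT)\asymp\frac{\ln\Lambda}\Lambda.
\]
The same rates hold for the suprema over all classes of two models.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Theorems \ref{theo:up} and \ref{theo:two}. The lower bounds
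in item 3 are in Theorem \ref{theo:ties}.

Let $|H|\ge3$ and $D=D(H)\ge1$. We claim that
\begin{equation}\label{eq:low}
\Risk(H,\TT)\ge c\,\varphi(D,\Lambda).
\end{equation}
If $D<16^{20}$, this is Theorem \ref{theo:ties}. Otherwise combine that theorem
with Theorem \ref{theo:dim}, taking $\Delta=\lfloor\log_{16}D\rfloor$, or any
integer $\Delta\ge20+\Lambda$ if $D=\infty$.

For item 1, take a binary class with $m$ members and VC dimension
$\lfloor\log_2m\rfloor\ge\frac12\ln m$. Then
$\ln(\Lambda\ln m)\le2\ln(\Lambda D)$. For item 2, $\log_2(2n)\le2\Lambda$ gives
$\ln(\Lambda\Ldim(H))\le\ln(2\Lambda^2D)\le3\ln(\Lambda D)$. Both items now follow
from \eqref{eq:low}.
\end{proof}

\begin{corollary}
Under full selectivity, $\Risk(H,\TT)\to0$ as $n\to\infty$ if and only if
$d=\Ldim(H)$ is finite. In particular, thresholds on the line are not selectively
learnable, although their VC dimension is one. For $\eps$ below a universal
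constant, the least horizon at which $\Risk(H,\TT)\le\eps$ is
$(d/\eps)^{\Theta(1/\eps)}$ if $|H|\ge3$, and $2^{\Theta(1/\eps)}$ if $|H|=2$.
\end{corollary}

\begin{proof}
Let $n\to\infty$ in items 2 and 3, or solve them for $\Lambda=3+\ln n$.
\end{proof}

\begin{observation}
For restricted stopping times two questions remain. The risk for two models is
located only between $c/\Lambda$ and $C\ln\Lambda/\Lambda$. The risk of an
individual class with $|H|\ge3$ is located only between $c\,\varphi(D(H),\Lambda)$
and $C\varphi(\Ldim(H),\Lambda)$. Note also that the learner must name a member of
the class, as in \cite{QV19,QV21}. The lower bounds use this through $X\ge0$.
\end{observation}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:tree}
The tree in the proof of Lemma \ref{lem:hybrid} satisfies $\Omega\ge S\Lambda/5$.
\end{lemma}

\begin{proof}
Let the $i$-th block of the root lie in $k_i\ge1$ nodes, so that
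$\Omega=\sum_il_ik_i\ge S$. A block with $k_i=k$ is the median block of a node of
depth $k-1$, and there are at most $2^{k-1}$ such nodes. Hence
$\sum_i3^{-k_i}\le1$. By Gibbs' inequality,
$\Lambda-3\le\sum_i(l_i/S)\,k_i\ln3=(\Omega/S)\ln3$. So
$\Lambda\le(3+\ln3)\,\Omega/S$.
\end{proof}

\begin{lemma}\label{lem:window}
For $W$ as in \eqref{eq:X}, $\sum_{u\in W}\ln(w/\delta(u))\le w(\Lambda-1)$.
\end{lemma}

\begin{proof}
The window consists of complete blocks of lengths $l_1,\dots,l_{k-1}$, followed by
an initial part of a block, of length $l_k$. On a part of length $l$, the function
$\delta$ takes the values $1,\dots,l$. Since $l!\ge(l/e)^l$, that part contributes
at most $l+l\ln(w/l)$. The sum is thus at most $w(1+\Ent(l_1,\dots,l_k))$. If
$k=1$ the entropy is zero. Otherwise the chain rule gives
$\Ent(l_1,\dots,l_k)\le\ln2+\Ent(l_1,\dots,l_{k-1})\le\Lambda-2$.
\end{proof}

\begin{lemma}\label{lem:mart}
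In the setting of Lemma \ref{lem:abstain}, divide an interval $I$ into $k$
consecutive intervals $I_1,\dots,I_k$ of equal length. Let $G$ be an event of
positive probability determined by the data before $I$. Then
\[
\E[\bar y_I^2\mid G]\le\frac2k\sum_{i=1}^k\E[\mu_{I_i}^2\mid G]+\frac2k.
\]
\end{lemma}

\begin{proof}
Write $\bar y_I=k^{-1}\sum_i\mu_{I_i}+k^{-1}\sum_i(\bar y_{I_i}-\mu_{I_i})$. Given
$G$, the terms of the second sum are martingale differences of variance at most
$1$, so their average has second moment at most $1/k$. Use
$(a+b)^2\le2a^2+2b^2$, and convexity for the first sum.
\end{proof}

\end{document}
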